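# MINIMAL LINEAR INFORMATION FOR THE EXISTENCE OF AN ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Traub and Woźniakowski proved that divergent linear information supports no one-point stationary iteration. We prove the converse for Lipschitz information of finite cardinality and Lipschitz problems with convex domain and finite dimensional range. The same construction solves $N$ nonlinear equations with $N$ functionals per step and refutes their conjecture on information of order one. The iteration it produces is discontinuous.

We then consider continuous iterations for $N$ equations whose radius of convergence is locally uniform. We assume that they are stable (real case), or that they reduce the error in some norm depending on the equations (real or complex case). The minimal number of functionals per step is exactly $N(N+1)$ for continuous one-point information and exactly $2N$ for continuous adaptive information. No rate of convergence is assumed. The lower bounds come from the Brouwer degree and the Hopf map.

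The same two numbers hold without continuity for iterations which contract the error in a fixed norm with locally uniform constants. If each adaptive functional involves one equation only, the minimal number is $N(N+3)/2$ for continuous iterations which reduce the Euclidean error of all linear systems within a fixed radius.

# CHAPTER I. BASIC CONCEPTS AND EXISTENCE

## 1. INTRODUCTION

The iterative information model is due to Traub and Woźniakowski [78], cited below as Part B. They show that an iteration needs at least $\mathrm{index}(S)$ linear functionals, and that an iteration exists if the order of information exceeds one. For $N$ nonlinear equations these two conditions give the cardinalities $N$ and $N(N+1)$.

Between them lies information of order one. In Section 5 of Part B it is conjectured that such information supports no iteration unless a contraction condition holds. Section 10 of Part B asks for the minimal number of functionals which solves $N$ equations iteratively, and records Kacewicz's conjecture that $N+cN^2$ are needed even with adaption.

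We study three questions.

1. Does convergent information always support an iteration? See Section 3.
2. What replaces the order of information as an obstruction when no rate is required? See Section 4.
3. How many functionals are needed for $N$ equations? See Sections 3 and 5 to 8.

The results are as follows. The classes of iterations are defined in Section 2.

**Section 3.** Lipschitz one-point information which "certifies" the solution supports a stable iteration (Theorem 3.1). For convex domains this gives the converse of the emptiness theorem of Part B (Corollary 3.1). For $N$ equations the minimal cardinality of a uniform iteration is $N$ (Corollary 3.2).

**Section 4.** A "tame" iteration is continuous and uniform, and is either monotone or real and stable. If one exists, the interpolatory steps must belong to a prescribed homotopy class (Theorem 4.1).

**Sections 5 and 6.** With continuous information, the minimal cardinality of a tame iteration is $N(N+1)$ in the one-point case (Theorem 5.1) and $2N$ in the adaptive case (Theorems 6.1 and 6.2).

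**Section 7.** These numbers are also minimal for contracting iterations, with no continuity assumed (Theorem 7.1).

**Section 8.** For componentwise information and continuous error-reducing iterations, the minimal cardinality is $N(N+3)/2$ (Theorem 8.1).

The earlier lower bounds known to us concern other requirements. The need for $f$ and $f'$ in one-point iterations of order greater than one goes back to Traub and Woźniakowski [76]. Wasilkowski [80] treats global convergence, and Colbrook [26] the maximal order of scalar iterations. Dereziński, Epperly and Meyer [26] count the matrix-vector products needed to solve a linear system to a given accuracy.

## 2. INFORMATION AND ITERATIONS

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $|\cdot|$ and $\langle\cdot,\cdot\rangle$ be the Euclidean norm and inner product. Let $F_0$ be an open subset of a normed space $F_1$ over $\mathbb K$. The solution operator $S:F_0\to\mathbb K^N$ is locally Lipschitz, and $X=S(F_0)$ is open.

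*Adaptive linear information of cardinality $n$* has the form

$$\mathfrak N(f,x)=[y_1,\dots,y_n],\qquad y_j=L_j(f;x,y_1,\dots,y_{j-1}),\tag{2.1}$$

where $L_j:F_1\times X\times\mathbb K^{j-1}\to\mathbb K$ is linear in $f$. For fixed $x$, each fibre of $\mathfrak N(\cdot,x)$ is an affine subspace of codimension at most $n$.

The information is *continuous* if $L_j(f;\cdot)$ is continuous for all $f\in F_1$ and all $j$. It is *one-point* if no $L_j$ depends on the earlier values. We write $\mathfrak N\in\mathrm{Lip}(0)$ if it is one-point, the functionals are linearly independent at every $x$, and each $L_j(f;\cdot)$ is locally Lipschitz.

Part B writes multipoint functionals as $L_j(f,\xi_j)$, with $\xi_j$ an arbitrary function of $x$ and the earlier values. Since a single point can encode these data, that form is equivalent to (2.1).

An algorithm $\varphi$ maps a subset of $X\times\mathbb K^n$ into $\mathbb K^N$. Put

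$$\varphi_f(x)=\varphi(x,\mathfrak N(f,x)),\qquad \Delta(f,x)=x-\varphi_f(x).$$

As in Part B, $\varphi$ is an *iteration* if two conditions hold for every $f\in F_0$. First, $\alpha=S(f)$ is a fixed point of $\varphi_f$. Second, for some $\Gamma(f)>0$ the sequence $x_{k+1}=\varphi_f(x_k)$ is defined and tends to $\alpha$ whenever $|x_0-\alpha|\le\Gamma(f)$. The class of iterations using $\mathfrak N$ is $IT(\mathfrak N,S)$.

**Definition 2.1.** We shall say an iteration is

(i) *uniform* iff one value of $\Gamma$ serves throughout a neighborhood of each $f$;

(ii) *stable* iff, for each $f$, $\sup_k|x_k-\alpha|\to0$ as $x_0\to\alpha$;

(iii) *continuous* iff $\Delta$ is continuous on a neighborhood of the graph of $S$;

(iv) *monotone* iff there are norms $\|\cdot\|_f$ on $\mathbb K^N$ such that
$$\|\varphi_f(x)-S(f)\|_f<\|x-S(f)\|_f$$
for all $(f,x)$ in a neighborhood of that graph with $x\ne S(f)$;

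(v) *tame* iff it is uniform and continuous, and either it is monotone, or $\mathbb K=\mathbb R$ and it is stable. ∎

The norms in (iv) may depend on $f$ in any way. Uniformity is of the same kind as assumption (A.8) of Part B.

For a uniform iteration we fix an open neighborhood $\mathcal U\subset F_0\times X$ of the graph of $S$ on which $\Delta$ is defined and

$$\Delta(f,x)=0\quad\text{iff}\quad x=S(f).\tag{2.2}$$

When (iii) or (iv) is assumed, we take $\mathcal U$ so small that it holds on $\mathcal U$.

**Example 2.1. Nonlinear equations.** Let $D$ be the open unit ball of $\mathbb K^N$. Let $\mathcal A$ be the space of affine maps of $\mathbb K^N$ into itself, of dimension $N(N+1)$. Let $\mathcal A_0$ be its subspace of linear maps, which we identify with matrices.

Let $F_1\supset\mathcal A$ be any linear space of $C^2$ maps $\bar D\to\mathbb K^N$ with the $C^2$ norm. If $\mathbb K=\mathbb C$, the maps are also holomorphic in $D$. Let $F_0$ consist of the maps with exactly one zero in $\bar D$, this zero being simple and lying in $D$. Define $S(f)=f^{-1}(0)$. We call this *the problem of $N$ equations*. All our lower bounds for it use affine maps only. ∎

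## 3. WHEN DOES AN ITERATION EXIST?

**Definition 3.1.** We shall say $\mathfrak N$ *certifies* $S$ iff, for $f,g\in F_0$ and $\beta=S(g)$, the equality $\mathfrak N(f,\beta)=\mathfrak N(g,\beta)$ implies $S(f)=\beta$. ∎

Define

$$\rho(x,y)=\inf_{g\in F_0}\big(|x-S(g)|+|y-\mathfrak N(g,S(g))|\big),\qquad r_f(x)=\rho(x,\mathfrak N(f,x)).$$

We call $r_f(x)$ the *residual*. It is determined by $x$ and the information at $x$.

**Lemma 3.1.** Let $\mathfrak N\in\mathrm{Lip}(0)$ certify $S$, and let $\alpha=S(f)$. There are $a,b>0$ and a ball $J$ about $\alpha$ on which $r_f$ is Lipschitz with constant $b$, $r_f(\alpha)=0$, and

$$|x-\alpha|\le a\,r_f(x).\tag{3.1}$$

**Proof.** The function $\rho$ is the distance to a set containing $(\alpha,\mathfrak N(f,\alpha))$. Hence only (3.1) needs proof.

Choose an $n$-dimensional subspace $H\subset F_1$ which $\mathfrak N(\cdot,\alpha)$ maps onto $\mathbb K^n$. For $\beta$ near $\alpha$, the restrictions of $\mathfrak N(\cdot,\beta)$ to $H$ have uniformly bounded inverses.

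Let $x$ be near $\alpha$. Take $g\in F_0$, with $\beta=S(g)$, such that
$$\varepsilon=|x-\beta|+|\mathfrak N(f,x)-\mathfrak N(g,\beta)|$$
is close to $r_f(x)$. Then $\varepsilon$ is small, $\beta$ is near $\alpha$, and $|\mathfrak N(f,\beta)-\mathfrak N(g,\beta)|=O(\varepsilon)$. So there is $h\in H$ with $\|h\|=O(\varepsilon)$ and $\mathfrak N(f+h,\beta)=\mathfrak N(g,\beta)$.

Since $f+h\in F_0$, certification gives $S(f+h)=\beta$. As $S$ is Lipschitz near $f$, we get $|\beta-\alpha|=O(\varepsilon)$ and therefore $|x-\alpha|=O(\varepsilon)$. The constants do not depend on $x$ or $g$. Let $\varepsilon$ decrease to $r_f(x)$. ∎

**Theorem 3.1.** Let $\mathfrak N\in\mathrm{Lip}(0)$ certify $S$. Then $IT(\mathfrak N,S)$ contains a stable iteration. For every $f$ there are $C$ and $q<1$ such that, for $x_0$ near $\alpha$,

$$|x_k-\alpha|\le C\,q^k\,|x_0-\alpha|^{1/4}.\tag{3.2}$$

**Proof.** Identify $\mathbb K^N$ with $\mathbb R^\nu$ and choose a dense sequence $v_0,v_1,\dots$. For $j\ge1$ put $u_j=v_m$, where $2^m$ is the largest power of two dividing $j$. Any $2^{m+1}$ consecutive terms $u_j$ include $v_0,\dots,v_m$. For $R>0$ put $w(j,R)=Ru_j$ if $|u_j|\le R^{-1/2}$, and $w(j,R)=0$ otherwise. Thus $|w(j,R)|\le R^{1/2}$.

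Introduce *base labels* $(j)$ and *trial labels* $(j,R)$, with $j\ge1$ and $R$ a positive rational. Assign to each label its own coset of $\mathbb Q^\nu$, and give all remaining points the label $(1)$. Every point now has one label, and every label occurs on a dense set.

Let $r=\rho(x,y)$. If $r=0$, put $\varphi(x,y)=x$. Otherwise choose $\varphi(x,y)$ as follows.

(a) If $x$ has label $(j)$, take a rational $R\in[r,r+r^2]$. Choose a point with label $(j,R)$ within $r^2$ of $x+w(j,R)$.

(b) If $x$ has label $(j,R)$ and $r\le R/2$, the trial is *accepted*. Choose a point with label $(j+1)$ within $r^2$ of $x$.

(c) If $x$ has label $(j,R)$ and $r>R/2$, the trial is *rejected*. Choose a point with label $(j+1)$ within $R^2$ of $x-w(j,R)$.

Fix $f$, and take $a,b,J$ from Lemma 3.1. Choose $m$ so that every point of norm at most $a$ is within $1/(8b)$ of one of $v_0,\dots,v_m$. Put $\ell=2^{m+1}$.

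Start at a base point $x\in J$ with small residual $r>0$, and consider the next $\ell$ trials. A rejected trial moves the base point by $O(r^2)$. So, until a trial is accepted, the base points are $x+O(r^2)$, while their residuals and the numbers $R$ are $r+O(r^2)$.

By (3.1), one of the $\ell$ indices satisfies $|u_j-(\alpha-x)/r|\le1/(8b)$. For this index $w(j,R)=Ru_j$, since $r$ is small. If this trial is reached, its point lies within $r/(8b)+O(r^2)$ of $\alpha$. Its residual is then at most $r/8+O(r^2)\le R/2$.

Hence within $2\ell$ steps we reach either $\alpha$ or a base point with residual at most $r/2+O(r^2)\le2r/3$. All intermediate points lie within $O(r^{1/2})$ of $\alpha$, and so in $J$. Repeating the argument bounds the error after $k$ steps by $O(q^kr^{1/2})$, where $q=(2/3)^{1/(4\ell)}$.

Finally, let $x_0\ne\alpha$ have an arbitrary trial label. In case (c) we have $R<2r$. Thus in both cases (b) and (c), $x_1$ is a base point with residual $O(|x_0-\alpha|^{1/2})$. This proves (3.2). ∎

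The constants and the radius of convergence depend only on $a$, $b$ and the radius of $J$. The observation that memory can be encoded in an iterate goes back to Winograd and Wolfe [71]. The trials form a direct search; see Kolda, Lewis and Torczon [03]. Here the encoding must also survive an arbitrary initial label.

We recall two facts from Part B about the limiting diameter $d(\mathfrak N,S)$. Its Theorem 5.1 states that $d(\mathfrak N,S)>0$ implies $IT(\mathfrak N,S)=\emptyset$. The proof of its Theorem 6.1 shows that, for $\mathfrak N\in\mathrm{Lip}(0)$, the condition $d(\mathfrak N,S)=0$ implies

$$S(f+h)=S(f)\quad\text{for all sufficiently small }h\text{ with }\mathfrak N(h,S(f))=0.\tag{3.3}$$

**Corollary 3.1.** Let $F_0$ be convex and $\mathfrak N\in\mathrm{Lip}(0)$. Then $IT(\mathfrak N,S)\ne\emptyset$ iff $d(\mathfrak N,S)=0$.

**Proof.** Necessity was just recalled. Let $d(\mathfrak N,S)=0$ and $\beta=S(g)$. The set $\{f\in F_0:\mathfrak N(f,\beta)=\mathfrak N(g,\beta)\}$ is convex. Its subset on which $S=\beta$ is nonempty, relatively closed, and relatively open by (3.3). So it is the whole set. Thus $\mathfrak N$ certifies $S$, and Theorem 3.1 applies. ∎

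**Example 3.1.** Let $F_1$ consist of the real functions $f(t)=c_1t+c_0$, with norm $\max(|c_0|,|c_1|)$. Let $F_0=\{c_1\ne0\}$, $S(f)=-c_0/c_1$ and $\mathfrak N(f,x)=f(x)$.

For $f(t)=t$, the function $\tilde f(x)(t)=t-\frac23(t-x)$ has the same information at $x$. For small $x$ it lies in the open unit ball about $f$, and this ball is contained in $F_0$. Since $S(\tilde f(x))=-2x$, the order of information is one and the contraction condition of Part B fails. Yet $\mathfrak N$ certifies $S$, so an iteration exists. This refutes the conjecture in Section 5 of Part B. ∎

The next lemma is a uniform version of Lemma 5.1 of Part B.

**Lemma 3.2.** Let a uniform iteration for $N$ equations use the information (2.1). Let $f\in\mathcal A\cap F_0$ and $x=S(f)$. If $g\in\mathcal A$ and $\mathfrak N(g,x)=\mathfrak N(f,x)$, then $g(x)=0$.

**Proof.** The map $g_\tau=f+\tau(g-f)$ has the same information at $x$, so $\Delta(g_\tau,x)=0$. For small $\tau\ne0$, (2.2) gives $0=g_\tau(x)=\tau g(x)$. ∎

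**Corollary 3.2.** The minimal cardinality of a uniform iteration for $N$ equations is $N$, with or without adaption.

**Proof.** By Lemma 3.2, a fibre of codimension at most $n$ in $\mathcal A$ lies in a subspace of codimension $N$. Hence $n\ge N$.

Conversely, $\mathfrak N(f,x)=f(x)$ certifies $S$ and has $r_f(x)=|f(x)|$. The constants $a,b$ and the radius of $J$ are locally uniform in $f$. So the iteration of Theorem 3.1 is uniform. ∎

# CHAPTER II. LOWER BOUNDS

## 4. A HOMOTOPY OBSTRUCTION

Let $\Lambda=\{\lambda\in\mathbb K:|\lambda|=1\}$, which is a pair of points or a circle. Let $\Sigma_r(\alpha)$ be the sphere of radius $r$ about $\alpha$. Homotopies of vector-valued maps are always taken in $\mathbb K^N\setminus\{0\}$.

**Definition 4.1.** We shall say a continuous family of nonsingular matrices $M_\lambda$, $\lambda\in\Lambda$, is *odd* iff either $\mathbb K=\mathbb R$ and $\det M_1\det M_{-1}<0$, or $\mathbb K=\mathbb C$ and $\det M_\lambda$ has odd winding number about zero. ∎

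We use two classical results.

(T1) Let $\alpha$ be a fixed point of a continuous map $T$ of an open subset of $\mathbb R^\nu$ into $\mathbb R^\nu$. If $p$ is prime and $\alpha$ is an isolated fixed point of $T^p$, then the fixed point indices of $T$ and $T^p$ at $\alpha$ are congruent modulo $p$. See Zabreiko and Krasnosel'skii [71] and Steinlein [72].

(T2) For $\nu\ge2$ the J-homomorphism $\pi_1(SO(\nu))\to\pi_{\nu+1}(S^\nu)$ is an isomorphism. It sends a loop $M_\lambda$ to the Hopf construction of $(\lambda,z)\mapsto M_\lambda z$. The generator goes to the suspended Hopf map. See Whitehead [42].

**Lemma 4.1.** If $M_\lambda$ is odd, the map $(\lambda,z)\mapsto M_\lambda z$ on $\Lambda\times\Sigma_r(0)$ is not homotopic to a map independent of $\lambda$.

**Proof.** In the real case the two values of $\lambda$ give opposite degrees.

In the complex case, deform the loop into $U(N)\subset SO(2N)$. It represents an odd multiple of the generator of $\pi_1(SO(2N))$. This group is $\mathbb Z$ or $\mathbb Z/2$, so the class is nonzero.

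A map $S^1\times S^{2N-1}\to S^{2N-1}$ homotopic to one independent of $\lambda$ extends over the product of a disc with $S^{2N-1}$. Its Hopf construction then extends over their join, which is a ball. This contradicts (T2). ∎

**Lemma 4.2.** Let $\varphi$ be tame. Let $g(\lambda,x)\in F_0$ be continuous for $\lambda\in\Lambda$ and $x$ near $\alpha$, with $S(g(\lambda,\alpha))=\alpha$. Put $e(\lambda,x)=x-S(g(\lambda,x))$. If $r$ is sufficiently small and $e$ has no zero on $\Lambda\times\Sigma_r(\alpha)$, then $\Delta(g(\lambda,x),x)$ is homotopic to $e$ on this set.

**Proof.** By compactness of $\Lambda$, all pairs used below lie in $\mathcal U$ when $r$ is small.

If $\varphi$ is monotone, use the homotopy
$$(1-s)e+s\Delta=e-s(\varphi_g(x)-S(g)),\qquad 0\le s\le1,$$
where $g=g(\lambda,x)$. It has no zero because $\|\varphi_g(x)-S(g)\|_g<\|e\|_g$.

Now let $\mathbb K=\mathbb R$ and let $\varphi$ be stable. We treat each value of $\lambda$ separately. Put $g_s=g(\lambda,\alpha+s(x-\alpha))$. By (2.2), the maps $\Delta(g_s,S(g_s)+e(\lambda,x))$ have no zero. They join the given map to $\Delta(g_0,\alpha+e(\lambda,x))$, where $g_0$ does not depend on $x$.

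It remains to show that $z\mapsto\Delta(g_0,\alpha+z)$ is homotopic to the identity on a small punctured ball. By Hopf's degree theorem, it suffices that $T=\varphi_{g_0}$ have index one at $\alpha$.

Choose a closed ball $J$ about $\alpha$ whose orbits converge and stay where $T$ is continuous. Stability, continuity and compactness make the convergence uniform on $J$. For every large prime $p$, the map $T^p$ therefore sends $J$ into its interior and has $\alpha$ as its only fixed point there. Its index is one. By (T1), the index of $T$ is congruent to one modulo every large prime, so it equals one. ∎

**Theorem 4.1.** Suppose $IT(\mathfrak N,S)$ contains a tame iteration. Let $\alpha=S(f)$. Let $\tilde f(\lambda,x)\in F_0$ be continuous for $\lambda\in\Lambda$ and $x$ near $\alpha$, with

$$\mathfrak N(\tilde f(\lambda,x),x)=\mathfrak N(f,x),\qquad S(\tilde f(\lambda,\alpha))=\alpha.$$

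Then for small $r$ the map $x-S(\tilde f(\lambda,x))$ has no zero on $\Lambda\times\Sigma_r(\alpha)$, and is homotopic there to $x-\alpha$.

**Proof.** Equal information gives $\Delta(\tilde f(\lambda,x),x)=\Delta(f,x)$. By (2.2) the right side is nonzero, and hence $x\ne S(\tilde f(\lambda,x))$. Apply Lemma 4.2 to $\tilde f$ and to the constant family $f$. ∎

In Part B the speed of the interpolatory steps $x\mapsto S(\tilde f(x))$ limits the order of every algorithm. Theorem 4.1 shows that their homotopy class can exclude every tame iteration, however slow.

Obstructions based on degree are familiar in feedback stabilization; see Krasnosel'skii and Zabreiko [84], Brockett [83] and Coron [90]. Kvalheim [25] gives a version for families of stable vector fields. Alexander and Yorke [78] use the J-homomorphism in bifurcation theory. The remaining task is to show that a shortage of functionals forces such an obstruction.

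## 5. ONE-POINT INFORMATION

From now on $S$ is the problem of $N$ equations.

**Theorem 5.1.** The minimal cardinality of continuous one-point information supporting a tame iteration is $N(N+1)$.

**Proof.** Newton iteration is tame and uses $[f(x),f'(x)]$. Suppose a tame iteration uses $n<N(N+1)$ functionals.

Choose $\alpha\in D$ at which the rank of $\mathfrak N(\cdot,x)$ on $\mathcal A$ is maximal. The rank is constant near $\alpha$, so the kernel has a continuous nonzero section $h(x)\in\mathcal A$ there. Apply Lemma 3.2 to the map $t\mapsto t-x$ and to its sum with $h(x)$. It shows that $h(x)$ vanishes at $x$. Thus

$$h(x)(t)=B(x)(t-x),$$

where $B(x)$ is continuous and $B=B(\alpha)\ne0$.

Choose an entry $b_{ij}\ne0$. Let $A$ have zero $i$th row and zero $j$th column, with the identity as the remaining submatrix. Then

$$\det(A+\tau B)=\pm b_{ij}\tau+O(\tau^2).\tag{5.1}$$

Hence the family $A+\varepsilon\lambda B$ is odd for a small fixed $\varepsilon>0$. Define

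$$f(t)=(A+\varepsilon B)(t-\alpha),\qquad \tilde f(\lambda,x)=f+\varepsilon(\lambda-1)h(x).$$

The assumptions of Theorem 4.1 hold, and

$$x-S(\tilde f(\lambda,x))=[A+\varepsilon B+\varepsilon(\lambda-1)B(x)]^{-1}(A+\varepsilon B)(x-\alpha).$$

Replace $B(x)$ by $B(\alpha+s(x-\alpha))$, $0\le s\le1$. On a small sphere this gives a homotopy to $M_\lambda(x-\alpha)$, where
$$M_\lambda=(A+\varepsilon\lambda B)^{-1}(A+\varepsilon B).$$
This family is odd. So Theorem 4.1 contradicts Lemma 4.1. ∎

## 6. ADAPTIVE INFORMATION

The fibres of adaptive information may change dimension, so the section used above need not exist. Instead we show that a shortage of functionals makes $\Delta$ extend continuously across the singular matrices. We need a theorem of Dieudonné [49].

(T3) An affine space of $N\times N$ matrices of codimension less than $N$ contains a nonsingular matrix.

**Theorem 6.1.** Continuous adaptive information supporting a tame iteration has cardinality at least $2N$.

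**Proof.** Suppose $n\le2N-1$. Let $\mathcal G$ be the compact Grassmann manifold of subspaces of $\mathcal A$ of codimension $2N-1$. Define

$$\mathcal R=\{(g,x,E)\in\mathcal A\times D\times\mathcal G:\ \mathfrak N(\cdot,x)\text{ is constant on }g+E\}.$$

Every pair $(g,x)$ occurs in some triple of $\mathcal R$. Expanding $g$ in a basis and using induction on $j$ in (2.1), we see that $\mathfrak N$ is continuous on $\mathcal A\times D$. Hence $\mathcal R$ is closed.

*Step 1. If $g\in\mathcal A_0$ and $(g,0,E)\in\mathcal R$, then $E\subset\mathcal A_0$ and $g+E$ contains a nonsingular matrix.*

If $E\subset\mathcal A_0$, its codimension in $\mathcal A_0$ is $N-1$. So the second assertion follows from the first by (T3).

For nonsingular $g$ the first assertion is Lemma 3.2. For arbitrary $g\in\mathcal A_0$, choose nonsingular matrices $g_k\to g$ and triples $(g_k,0,E_k)\in\mathcal R$. Along a subsequence, $E_k\to E'\subset\mathcal A_0$ and $(g,0,E')\in\mathcal R$. By (T3), $g+E'$ contains a nonsingular matrix $g'$. Every element of $g+E$ has the same information at $0$ as $g'$. By Lemma 3.2 it lies in $\mathcal A_0$.

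*Step 2. On an open neighborhood $\Omega$ of $\mathcal A_0\times\{0\}$ in $\mathcal A\times D$, the map $\Delta$ is defined and continuous, and $\Delta(g,x)=0$ implies $g(x)=0$.*

Call a triple $(g,x,E)$ *good* if $(g+h,x)\in\mathcal U$ for some $h\in E$. This is an open condition. Since $\mathcal G$ is compact, the triples of $\mathcal R$ which are not good project to a closed subset of $\mathcal A\times D$. Let $\Omega$ be its complement. By Step 1, $\Omega$ contains $\mathcal A_0\times\{0\}$.

Let $(g,x)\in\Omega$. Some $(g+h,x)\in\mathcal U$ has the same information, so $\Delta(g,x)$ is defined. If it is zero, then $x=S(g+h)$ by (2.2), and Lemma 3.2 gives $g(x)=0$.

For continuity, let $(g_k,x_k)\to(g,x)$ in $\Omega$ and choose $(g_k,x_k,E_k)\in\mathcal R$. Every subsequence has a further subsequence with $E_k\to E$. The limit triple is in $\mathcal R$, so it is good. Take $h\in E$ with $(g+h,x)\in\mathcal U$, and $h_k\in E_k$ with $h_k\to h$. Along this subsequence,

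$$\Delta(g_k,x_k)=\Delta(g_k+h_k,x_k)\to\Delta(g+h,x)=\Delta(g,x).$$

Hence the whole sequence converges to $\Delta(g,x)$.

*Step 3. The contradiction.*

Let $A_\lambda=\mathrm{diag}(\lambda,1,\dots,1)$. For $|x|=r$ and $0\le s\le1$ define

$$g_s(t)=sA_\lambda(t-sx)+A_\lambda x.$$

For small $r$, all pairs $(g_s,sx)$ are close to a compact subset of $\mathcal A_0\times\{0\}$, and so lie in $\Omega$. Also $g_s(sx)=A_\lambda x\ne0$. By Step 2, $\Delta(g_s,sx)$ is a homotopy without zeros.

At $s=1$ it equals $\Delta(A_\lambda,x)$, which is homotopic to $x$ by Lemma 4.2. At $s=0$ it equals $H(A_\lambda x)$, where $H(y)$ is the value of $\Delta$ for the constant map $y$ at the point $0$.

Substitute $x=A_\lambda^{-1}y$. We find that $A_\lambda^{-1}y$ is homotopic to $H(y)$, which is independent of $\lambda$. Since $A_\lambda^{-1}$ is odd, this contradicts Lemma 4.1. ∎

The bound is attained by the classical minimal error method of Fridman [61].

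**Theorem 6.2.** Put $y=f(x)$ and $w=f'(x)^*y$. Let $\varphi_f(x)=x$ if $y=0$, and otherwise

$$\varphi_f(x)=x-|y|^2w/|w|^2.\tag{6.1}$$

This is a tame iteration using continuous adaptive information of cardinality $2N$.

**Proof.** The functionals are the $N$ components of $f(x)$, followed by $y^*\partial_jf(x)$ for $j=1,\dots,N$.

More generally, let $u$ be a unit vector with $|u^*y|\ge|y|/\sqrt N$. Put $v=f'(x)^*u$ and $x_+=x-(u^*y)v/|v|^2$. Formula (6.1) is the case $u=y/|y|$. With $e=x-\alpha$ we have $v^*e=u^*y+O(|e|^2)$, and $|y|$ is comparable to $|e|$. Therefore, for small $e$,

$$|x_+-\alpha|^2=|e|^2-\frac{|u^*y|^2}{|v|^2}\big(1+O(|e|)\big)\le q^2|e|^2,\qquad q<1.\tag{6.2}$$

All constants are locally uniform in $f$. Thus (6.1) is uniform and monotone. It is continuous where $y\ne0$. It is also continuous where $y=0$, since the step has length at most $\|f'(x)^{-1}\|\,|y|$. ∎

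## 7. CONTRACTING ITERATIONS

**Definition 7.1.** We shall say an iteration is *contracting* iff there is one norm $\|\cdot\|$ on $\mathbb K^N$ with the following property. For every $f\in F_0$ there is $q<1$ such that
$$\|\varphi_g(x)-S(g)\|\le q\|x-S(g)\|$$
for all $(g,x)$ near $(f,S(f))$. ∎

A contracting iteration is uniform. In this section neither the iteration nor the information need be continuous.

**Lemma 7.1.** Let $V$ be an affine space of $N\times N$ matrices of codimension less than $N$, and let $u\ne0$. There are nonsingular $A^+,A^-\in V$ with $(A^-)^{-1}u=-(A^+)^{-1}u$.

**Proof.** Let $E$ be the direction space of $V$. By (T3), the nonsingular matrices are dense in $V$. It suffices to find a nonsingular $A^+\in V$ and a vector $w$ with

$$uw^T\in E,\qquad w^T(A^+)^{-1}u\ne0.\tag{7.1}$$

Indeed, scale $w$ so that the last number is one. Then $A^-=A^+-2uw^T$ has determinant $-\det A^+$ and maps $(A^+)^{-1}u$ to $-u$.

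The matrices $uw^T$ form a space of dimension $N$, so $uw_0^T\in E$ for some $w_0\ne0$. Suppose (7.1) fails for $w=w_0$ and every nonsingular $A^+\in V$. Then $N\ge2$.

Let $\pi(A):\ker w_0^T\to\mathbb K^N/\mathbb Ku$ be the map induced by $A$. For nonsingular $A\in V$ it annihilates $A^{-1}u$. By density, $\pi(A)$ is singular for all $A\in V$. By (T3) in dimension $N-1$, the space $\pi(V)$ has codimension at least $N-1$.

Since $\pi$ is a linear surjection, comparison of codimensions gives $V=\pi^{-1}(\pi(V))$. So $E$ contains $\ker\pi$, and hence every matrix $uw^T$. Now (7.1) can be satisfied with any nonsingular $A^+\in V$. ∎

**Theorem 7.1.** The minimal cardinality of a contracting iteration is $N(N+1)$ for one-point information and $2N$ for adaptive information.

**Proof.** Newton iteration and (6.1) give the upper bounds.

Suppose two sequences $g_k^\pm(t)=A_k^\pm t+\tau_ku$ have equal information at $0$ for each $k$. Suppose also that $\tau_k\downarrow0$, that $A_k^\pm\to A^\pm$ with $A^\pm$ nonsingular, and that $(A^\pm)^{-1}u=\pm z\ne0$. Their zeros are $\alpha_k^\pm=\mp\tau_k(z+o(1))$. The algorithm sends $0$ to the same point for both maps. So, for a fixed $q<1$ and all large $k$,
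$$\|\alpha_k^+-\alpha_k^-\|\le q\big(\|\alpha_k^+\|+\|\alpha_k^-\|\big).$$
Dividing by $\tau_k$ and passing to the limit gives $1\le q$. It therefore suffices to construct such sequences.

Let the information be one-point with $n<N(N+1)$. By Lemma 3.2, its kernel at $0$ contains a nonzero matrix $B$. Take $A$ and $j$ as in (5.1), so that $Ae_j=0$, where $e_j$ is the $j$th coordinate vector. Use $A_k^\pm=A\pm\varepsilon B$, $z=e_j$ and $u=\varepsilon Be_j$.

Let the information be adaptive with $n<2N$. Evaluate it at $0$ on the identity map $I$, and let $E_j\subset\mathcal A$ be the common kernel of the first $j$ functionals used. By Lemma 3.2, $E_n\subset\mathcal A_0$. Take the least $j$ with $E_j\subset\mathcal A_0$, and $h\in E_{j-1}$ with $u=h(0)\ne0$.

On $I+\tau h$ the first $j$ functionals are the same as on $I$. Its fibre therefore contains $I+\tau h+E(\tau)$, where $E(\tau)$ is a subspace of $\mathcal A_0$ of codimension $N-1$. Choose $\tau_k\downarrow0$ with $E(\tau_k)\to E$.

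Lemma 7.1 supplies $A^\pm\in I+E$. Choose $h_k^\pm\in E(\tau_k)$ tending to $A^\pm-I$, and put $g_k^\pm=I+\tau_kh+h_k^\pm$. ∎

## 8. COMPONENTWISE INFORMATION

**Definition 8.1.** We shall say (2.1) is *componentwise* iff each functional depends on only one component of $f$. The component may be chosen adaptively, and the information need not be continuous.

We shall say an iteration is *error-reducing* iff there is $\Gamma_0>0$ such that $|\varphi_f(x)-S(f)|<|x-S(f)|$ for every affine $f\in F_0$ and every $x\in D$ with $0<|x-S(f)|\le\Gamma_0$. ∎

**Example 8.1.** Evaluate $f(x)$, and then the gradient of a component of largest modulus. Take for $u$ in (6.2) the corresponding coordinate vector. This is the maximal residual form of the relaxation method of Agmon [54]. It is contracting by (6.2). For affine $f$ it projects $x$ orthogonally onto a hyperplane through $\alpha$, so it is error-reducing. It uses $2N$ componentwise functionals, but it is discontinuous for $N\ge2$. ∎

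**Theorem 8.1.** The minimal cardinality of componentwise information supporting a continuous error-reducing iteration is $N(N+3)/2$.

**Proof.** For the upper bound we organize Newton iteration as in Brown [69] and Brent [73]. Let $l_i(t)=f_i(x)+f_i'(x)(t-x)$. When $f'(x)$ is nonsingular, the set $\{l_1=\dots=l_{i-1}=0\}$ has dimension $N-i+1$. Once this set is known, $N-i+2$ functionals of $f_i$ determine $l_i$ on it, and so determine the next such set. The last set is the Newton iterate. The total is $N(N+3)/2$.

For the lower bound we use information at $x=0$, and assume $\Gamma_0\le1$. Put $\sigma(f)=\varphi_f(0)$. For affine $f\in F_0$, error reduction implies

$$\operatorname{Re}\langle S(f),\sigma(f)\rangle>0\quad\text{if }0<|S(f)|\le\Gamma_0.\tag{8.1}$$

*Step 1. An open set of inputs on which the step involves every equation.*

Let $W\subset\mathcal A\cap F_0$ be an open neighborhood of $I$ on which $\sigma$ is continuous. Choose $r<\Gamma_0/(12\sqrt N)$ so that the maps $f_z(t)=t-z$, $|z|=r$, lie in $W$. By (8.1), $z\mapsto\sigma(f_z)$ is homotopic to the identity, so it takes every direction. In particular some $\sigma(f_z)$ is a positive multiple of $(1,\dots,1)$.

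Put $v_j(f)=(f')^{-1}e_j$. Let $O$ be the set of $f\in W$ with $|S(f)|<2r$ and

$$|\langle v_j(f),\sigma(f)\rangle|>\frac{|v_j(f)|\,|\sigma(f)|}{2\sqrt N},\qquad j=1,\dots,N.\tag{8.2}$$

We have shown that this open set is nonempty.

*Step 2. An adversary inside $O$.*

We follow the functionals one at a time, maintaining $f\in O$ and a set $\mathcal I$ of indices, initially empty. Let $E_i$ be the space of scalar affine functions annihilated by all functionals used so far on component $i$. We maintain the property

$$\text{for each }i\notin\mathcal I,\text{ some }h_i\in E_i\text{ has }h_i(S(f))\ne0.\tag{8.3}$$

It holds initially. Put $P=\{t:f_i(t)=0\text{ for }i\in\mathcal I\}$. Let the next functional concern component $j$ and reduce $E_j$ to $E_j'$. If $j\in\mathcal I$, no change of $f$ or $\mathcal I$ is needed. Otherwise there are two cases.

If every function in $E_j'$ vanishes on $P$, then $\dim E_j'\le|\mathcal I|$. So at least $N+1-|\mathcal I|$ functionals have been used on component $j$. We add $j$ to $\mathcal I$.

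If some $h'\in E_j'$ does not vanish on $P$, choose $z'\in P$ close to $S(f)$ with $h'(z')\ne0$. For every $i\notin\mathcal I$, replace $f_i$ by
$$f_i-\frac{f_i(z')}{h_i(z')}\,h_i.$$
The earlier answers are unchanged, and hence so is the next functional. The new map has the zero $z'$. If $z'$ is close enough to $S(f)$, the new map lies in $O$ and satisfies (8.3), with $h'$ in place of $h_j$.

If $\mathcal I$ finally contains every index, then
$$n\ge\sum_{s=0}^{N-1}(N+1-s)=N(N+3)/2.$$

*Step 3. No index can be missing.*

Suppose $j\notin\mathcal I$ at the end. Write $z=S(f)$, $v=v_j(f)$ and $h=h_j$. For all scalars $s$ with at most one exception, $h(z+sv)\ne0$. For these $s$ define

$$g=f-\frac{s}{h(z+sv)}\,h\,e_j.$$

Then $g$ has the same information as $f$, and $g(z+sv)=0$. Also $\det g'=\det f'\cdot h(z)/h(z+sv)\ne0$.

Choose $s$ so that $\Gamma_0/3<|sv|<\Gamma_0/2$ and $\langle sv,\sigma(f)\rangle$ is real and negative. Then $g\in F_0$ and $0<|S(g)|<\Gamma_0$. By (8.2),

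$$\operatorname{Re}\langle S(g),\sigma(g)\rangle<|\sigma(f)|\Big(2r-\frac{\Gamma_0}{6\sqrt N}\Big)<0.$$

This contradicts (8.1). ∎

Rabin [72] proved a quadratic lower bound for solving a linear system exactly by scalar products with its rows. In Theorem 8.1 continuity and any decrease of the error already force the full cost of elimination.

# CHAPTER III. EXTENSIONS AND COMMENTS

## 9. OPEN PROBLEMS

1. In the complex case Theorems 5.1 and 6.1 assume monotonicity. We have not proved them under stability alone, because (T1) gives no control over loops of iterations.

2. Can uniformity be removed from Theorems 5.1 and 6.1?

3. Is the condition of Theorem 4.1, extended to arbitrary compact parameter spaces, sufficient for certifying information to support a tame iteration?

## 10. COMPARISON OF RESULTS

Figure 1 collects the minimal cardinalities for $N$ equations.

| Iteration | Information | Minimal cardinality |
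|---|---|---|
| uniform | one-point or adaptive | $N$ |
| tame | continuous adaptive | $2N$ |
| contracting | adaptive, general or componentwise | $2N$ |
| continuous, error-reducing | adaptive componentwise | $N(N+3)/2$ |
| tame | continuous one-point | $N(N+1)$ |
| contracting | one-point | $N(N+1)$ |

Figure 1

With iteration defined as in Part B, the index bound $N$ cannot be improved, and Kacewicz's conjecture fails. It also fails for tame and for contracting iterations. It holds, with the sharp constant $c=1/2$, in the setting of Theorem 8.1. We make no claim about the version of that conjecture which requires order greater than one and allows general adaptive functionals.

## BIBLIOGRAPHY

Agmon [54] S. Agmon, "The relaxation method for linear inequalities," Canad. J. Math. 6, 1954.

Alexander and Yorke [78] J. C. Alexander and J. A. Yorke, "Global bifurcations of periodic orbits," Amer. J. Math. 100, 1978.

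Brent [73] R. P. Brent, "Some efficient algorithms for solving systems of nonlinear equations," SIAM J. Numer. Anal. 10, 1973.

Brockett [83] R. W. Brockett, "Asymptotic stability and feedback stabilization," in Differential Geometric Control Theory, Birkhäuser, 1983.

Brown [69] K. M. Brown, "A quadratically convergent Newton-like method based upon Gaussian elimination," SIAM J. Numer. Anal. 6, 1969.

Colbrook [26] M. J. Colbrook, "Adversarial Wronskians: A proof of the Kung–Traub conjecture," arXiv:2610.40660, 2026.

Coron [90] J.-M. Coron, "A necessary condition for feedback stabilization," Systems Control Lett. 14, 1990.

Dereziński, Epperly and Meyer [26] M. Dereziński, E. N. Epperly and R. A. Meyer, "The matrix-vector complexity of Ax = b," arXiv:2602.04842, 2026.

Dieudonné [49] J. Dieudonné, "Sur une généralisation du groupe orthogonal à quatre variables," Arch. Math. 1, 1949.

Fridman [61] V. M. Fridman, "An iteration process with minimum errors for a nonlinear operator equation," Dokl. Akad. Nauk SSSR 139, 1961.

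Kolda, Lewis and Torczon [03] T. G. Kolda, R. M. Lewis and V. Torczon, "Optimization by direct search," SIAM Review 45, 2003.

Krasnosel'skii and Zabreiko [84] M. A. Krasnosel'skii and P. P. Zabreiko, Geometrical Methods of Nonlinear Analysis, Springer, 1984.

Kvalheim [25] M. D. Kvalheim, "Differential topology of the spaces of asymptotically stable vector fields and Lyapunov functions," arXiv:2503.10828, 2025.

Rabin [72] M. O. Rabin, "Solving linear equations by means of scalar products," in Complexity of Computer Computations, Plenum, 1972.

Steinlein [72] H. Steinlein, "Ein Satz über den Leray-Schauderschen Abbildungsgrad," Math. Z. 126, 1972.

Traub and Woźniakowski [76] J. F. Traub and H. Woźniakowski, "Optimal linear information for the solution of non-linear equations," in Algorithms and Complexity, Academic Press, 1976.

Traub and Woźniakowski [78] J. F. Traub and H. Woźniakowski, "General theory of optimal error algorithms and analytic complexity, Part B: Iterative information model," Report CMU-CS-78-149, 1978.

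Wasilkowski [80] G. W. Wasilkowski, "Can any stationary iteration using linear information be globally convergent?" J. ACM 27, 1980.

Whitehead [42] G. W. Whitehead, "On the homotopy groups of spheres and rotation groups," Ann. of Math. 43, 1942.

Winograd and Wolfe [71] S. Winograd and P. Wolfe, "Optimal iterative processes," IBM Research Report, 1971.

Zabreiko and Krasnosel'skii [71] P. P. Zabreiko and M. A. Krasnosel'skii, "Iterations of operators and fixed points," Dokl. Akad. Nauk SSSR 196, 1971.
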